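\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nested Alternating Optimization in Quantitative MRI:\\ Global Strong and Linear Convergence for Almost All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nested Levenberg--Marquardt scheme of Dong, Hinterm\"uller and Sirotenko for dictionary regularized quantitative magnetic resonance imaging (qMRI). Its strong convergence was known only near a global minimizer, under a coercive Hessian and a Kurdyka--\L{}ojasiewicz (KL) inequality with exponent $q>2$. For semialgebraic regularizers and forward operators with injective derivative, we remove all three hypotheses. Almost surely with respect to the noise, the parameter maps converge strongly from every initial point, for arbitrary inner tolerances. Under a constraint qualification at the limit, the whole iteration has finite length, and it converges linearly if the tolerances decay geometrically or if $q\ge2$. After an arbitrarily small random change of the qMRI regularizer, every run converges linearly, with no condition on its limit. For fixed data, we extend the earlier local theorem to $q=2$ with a sharp constant.
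\end{abstract}

\section{Introduction}
Quantitative MRI estimates the tissue parameters $u=(\rho,T_1,T_2)$ from noisy, undersampled Fourier data $\xi\approx F(u)$, where $F$ contains the Bloch dynamics. Dong, Hinterm\"uller and Sirotenko \cite{DHS} regularize this problem by learning an orthogonal dictionary $D$ and sparse coefficients $C$ together with $u$. They minimize
\begin{equation}\label{eq:intro}
J(u,D,C)=\frac12\|F(u)-\xi\|^2+\frac\alpha2\|\nabla u\|_{L^2}^2+\frac\lambda2\|P\mathbb Du-DC\|_F^2+\beta\|C\|_1
\end{equation}
under pointwise bounds on $u$, where $\mathbb D$ averages over voxels and $P$ extracts patches. In iteration $k$, their algorithm updates $z=(D,C)$ until a step is shorter than a tolerance $\eta_k$, and then takes one Levenberg--Marquardt step in $u$.

Two obstacles separate this scheme from the usual KL theory \cite{ABS,FGP}. The inner loops can be arbitrarily long, so the decrease of $J$ does not control the displacement of $z$. Also, no KL inequality is known for $J$, which contains a double obstacle constraint in a Sobolev space; see \cite{CSV} for such inequalities for particular obstacle energies.

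The main result of \cite{DHS}, Theorem~7 there, gives linear convergence under three conditions:
\begin{itemize}
\item[(C1)] The iteration starts near a global minimizer $x^*=(u^*,z^*)$ at which $J$ is continuous.
\item[(C2)] The sum of the first two terms of $J$ has a coercive Hessian at $u^*$.
\item[(C3)] For some $q>2$, the function $g=J(u^*,\cdot)$ satisfies
\begin{equation}\label{eq:KL}
g(z)-g(z^*)\le C_{KL}\dist(0,\partial g(z))^q\qquad\text{for }z\in\dom g\text{ near }z^*.
\end{equation}
\end{itemize}
Global strong convergence is left open there. Moreover, (C3) fails for \eqref{eq:intro} whenever $C^*\neq0$; see Remark~\ref{rem:C3}. We show that the noise in the data can replace these conditions.

\paragraph{Contributions}
\begin{enumerate}
\item Theorem~\ref{thm:main} shows that, almost surely, $(u_k)$ converges strongly for every initial point and every tolerance sequence. If the limit satisfies a constraint qualification, then $(z_k)$ converges too. The rate is then linear for geometric tolerances, whatever the KL exponent, and for all tolerances if $q\ge2$. The algorithm is unchanged and (C1)--(C3) are not used. We assume instead that the regularizer is semialgebraic and that $F'$ is injective. The closest global results for nested schemes, by Gur, Sabach and Shtern \cite{GSS1,GSS2}, are finite-dimensional and assume the KL property of the full objective, together with partial strong convexity in \cite{GSS2}. The recent rates for alternating minimization in \cite{BMMS} also assume a joint KL inequality.
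\item For \eqref{eq:intro}, the qualification holds unless a parameter equals one of its bounds on an entire voxel. With a small random offset and random $\ell^1$ weights, every run converges linearly without this restriction (Theorem~\ref{thm:mri}).
\item Theorem~\ref{thm:local} holds for all data. It contains \cite[Theorem~7]{DHS} and extends it to $q=2$ under a sharp condition on $C_{KL}$.
\item Sard-type arguments for linearly perturbed problems are well established \cite{Mignot,DL,DIL}, and we borrow their use of Minty's parametrization. Here, however, the data enter through a nonlinear compact operator and do not perturb $z$ at all, so stationary points need not be isolated. We therefore prove an error bound for $u$ alone. We combine it with a length estimate for the inner loop that does not depend on the number of its steps.
\end{enumerate}

\section{The qMRI model and its mathematical properties}\label{sec:model}
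Let $\Omega=(0,1)^d$, $d\le3$, be divided into finitely many cubic voxels. For $0<a<b$ set
\[
V=H^1(\Omega,\R^3),\qquad U=\{u\in V: a\le u_j\le b\text{ a.e.},\ j=1,2,3\}.
\]
We use $H^1$ rather than the space $H^1_0$ of \cite{DHS} because zero boundary values are incompatible with $a>0$. The abstract setting of Section~\ref{sec:alg} allows either space.

Let $\pi:[a,b]^3\to\mathbb C^L$ be the time discrete Bloch signal map of \cite[Section~2.2]{DHS}, extended to a smooth compactly supported map on $\R^3$. Given sampling sets $\mathcal S_l\subset\R^d$ of positive measure, put
\[
F(u)=\big(\mathcal F[\mathbf 1_\Omega\,\pi_l(u)]|_{\mathcal S_l}\big)_{l=1}^L\in Y=\textstyle\prod_lL^2(\mathcal S_l,\mathbb C),
\]
where $\mathcal F$ is the Fourier transform and $Y$ is a real Hilbert space. By H\"older's inequality, $F$ is bounded and differentiable on $L^4$, with a bounded Lipschitz derivative. We consider
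\begin{equation}\label{eq:P0}\tag{$P_0$}
\min_{u\in U,\ D\in O_K,\ C}\ \frac12\|F(u)-\xi\|^2+\frac\alpha2\|\nabla u\|_{L^2}^2+\frac\lambda2\|P(\mathbb Du+\zeta_0)-DC\|_F^2+\sum_{i,j}\beta_{ij}|C_{ij}|.
\end{equation}
Here $\mathbb Du$ is the vector of voxel averages, $P$ is any linear map into matrices with $K$ rows, $O_K$ is the orthogonal group, and $\alpha,\lambda,\beta_{ij}>0$. Problem \eqref{eq:intro} is the case $\zeta_0=0$, $\beta_{ij}=\beta$.

We call $u\in U$ \emph{unsaturated} if no component of $u$ is identically $a$ or identically $b$ on a voxel. The bounds may still be active on parts of every voxel. Hilbert spaces are identified with their duals, and $N_U$ denotes the normal cone.

\begin{lemma}[Properties of the model]\label{lem:model}\leavevmode
\begin{itemize}
\item[(i)] If $\pi'$ is injective at every point of $[a,b]^3$, then $F'(u)$ is injective for all $u\in U$.
\item[(ii)] If $\bar u$ is unsaturated, there is $M$ such that $|v|\le M\|\mathbb D^*v+\nu-\nu'\|$ for all vectors $v$, all $u,u'\in U$ near $\bar u$, and all $\nu\in N_U(u)$, $\nu'\in N_U(u')$.
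\end{itemize}
\end{lemma}
\begin{proof}
(i) The Fourier transform of a compactly supported function is real analytic. If it vanishes on $\mathcal S_l$, it vanishes everywhere. Thus $F'(u)\phi=0$ gives $\pi'(u)\phi=0$ a.e., and $\phi=0$.

(ii) Let entry $i$ of $\mathbb D$ average component $j$ over the open voxel $\Omega_i$. Let $\phi$ have $j$-th component
\[
\dist(\cdot,\R^d\setminus\Omega_i)\min\{u_j-a,\ b-u_j,\ u'_j-a,\ b-u'_j\}
\]
and other components zero. Then $u\pm\phi$ and $u'\pm\phi$ lie in $U$, so $v_i(\mathbb D\phi)_i=\ip{\mathbb D^*v+\nu-\nu'}{\phi}$. As $u,u'\to\bar u$, the norm of $\phi$ stays bounded and $(\mathbb D\phi)_i$ converges. The limit is positive, since an $H^1$ function on a cube with values in $\{a,b\}$ is constant.
\end{proof}

\begin{remark}[Injectivity of $\pi'$]
This condition says that the signal of a single voxel determines its parameters to first order. For example, let the sequence start from the inverted state with three $90^\circ$ pulses about one transverse axis and equal repetition times $TR$. Put $E_j=e^{-TR/T_j}$. Up to a fixed phase, the first three signals are $\rho E_2\,(-1,\ 1-E_1,\ 1-E_1+E_1E_2)$. They determine $(\rho,T_1,T_2)$ smoothly, so $\pi'$ is injective whatever pulses follow.
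\end{remark}

\section{Convergence of the nested algorithm}\label{sec:alg}
We work with the problem class
\begin{equation}\label{eq:P1}\tag{$P_1$}
\min_{u,z}\ J(u,z)=f_\xi(u)+\frac\alpha2\|u\|^2+\mathcal I_U(u)+h(u,z)+R(z),\qquad f_\xi(u)=\frac12\|F(u)-\xi\|^2+\psi(u),
\end{equation}
where $\mathcal I_U$ is the indicator function, $\|u\|$ is the norm of $V$ and $\alpha>0$.

\begin{assumption}[On the problem class]\label{ass:1}\leavevmode
\begin{itemize}
\item[(A1)] $V$ and $Y$ are separable real Hilbert spaces, $V$ embeds compactly into a Banach space $W$, and $Z$ is Euclidean. The set $U\subset V$ is nonempty, closed and convex.
\item[(A2)] $F:W\to Y$ and $\psi:W\to\R$ are Fr\'echet differentiable. On $U$, both maps and their derivatives are bounded, and the derivatives are Lipschitz in the norm of $W$.
\item[(A3)] $h\in C^2(W\times Z)$, $R$ is proper and lower semicontinuous, and $J$ has bounded sublevel sets.
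\end{itemize}
\end{assumption}
This includes the class of \cite[Assumption~1]{DHS}. It includes \eqref{eq:P0} with $W=L^4$ and $\psi=-\frac\alpha2\|\cdot\|_{L^2}^2$. By compactness of the embedding, $J$ is bounded below and $h'$ is Lipschitz on bounded subsets of $V\times Z$.

We write $x=(u,z)$, $r_u=\dist(0,\partial_uJ)$ and $r_z=\dist(0,\partial_zJ)$, where $\partial$ is the limiting subdifferential. A point is stationary if $r_u=r_z=0$. Constants hidden in $\lesssim$ and $O(\cdot)$ never depend on iteration indices.

\subsection{The algorithm and its basic estimates}
\begin{definition}[Run]\label{def:run}
Let $\sigma_1,\sigma_2>0$, tolerances $\eta_k>0$ and $x_0\in\dom J$ be given. A \emph{run} is a sequence $x_k=(u_k,z_k)$ generated as follows.

\emph{$z$-step.} Starting from $z_k^0=z_k$, compute points $z_k^n$ and numbers $s_k^n\ge|z_k^n-z_k^{n-1}|$ with
\[
J(u_k,z_k^n)\le J(u_k,z_k^{n-1})-\sigma_1(s_k^n)^2,\qquad r_z(u_k,z_k^n)\le\sigma_2s_k^n .
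\]
Stop at the first $n=n_k\ge1$ with $s_k^n<\eta_k$, and set $z_{k+1}=z_k^{n_k}$.

\emph{$u$-step.} Compute $u_{k+1}$ such that, with $t_k=\|u_{k+1}-u_k\|$,
\[
J(x_{k+1})\le J(u_k,z_{k+1})-\sigma_1t_k^2,\qquad r_u(x_{k+1})\le\sigma_2t_k .
\]
\end{definition}

The algorithm of \cite{DHS}, without its outer stopping test, produces runs with $s_k^n=|z_k^n-z_k^{n-1}|$. The $z$-step is their Assumption~2, which their dictionary routine satisfies \cite[Appendix~A]{DHS}. Their $u$-step minimizes $J(\cdot,z_{k+1})+\frac{\lambda_k}2\|\cdot-u_k\|^2$ with $F$ linearized at $u_k$. By (A2), the linearization lowers the value at $u_{k+1}$ by at most $O(t_k^2)$ and changes the gradient by $O(t_k)$. Hence backtracking gives sufficient decrease with bounded $\lambda_k$, and the optimality condition gives the bound on $r_u$.

Put
\[
J^*=\lim_kJ(x_k),\quad e_k=J(x_k)-J^*,\quad\Delta_k=e_k-e_{k+1},\quad s_k=s_k^{n_k},\quad L_k=\sum_{n=1}^{n_k}s_k^n .
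\]
Then $\Delta_k\to0$, and Definition~\ref{def:run} gives
\begin{equation}\label{eq:basic}
t_k^2+\sum_{n=1}^{n_k}(s_k^n)^2\le\frac{\Delta_k}{\sigma_1},\qquad r_u(x_{k+1})+r_z(x_{k+1})\lesssim\sqrt{\Delta_k},\qquad s_k=\min_ns_k^n .
\end{equation}
The next lemma removes the $H^2$ bound assumed in \cite[Theorem~6(iii)]{DHS}.

\begin{lemma}[Compactness]\label{lem:compact}
Under Assumption~\ref{ass:1}, every run is relatively compact in $V\times Z$. If $R$ is continuous relative to its domain, every cluster point is stationary and has value $J^*$.
\end{lemma}
\begin{proof}
The run is bounded. By \eqref{eq:basic}, there are $r_k\to0$ in $V$ with
\[
u_k=\operatorname{proj}_U\big(\alpha^{-1}(r_k-\nabla f_\xi(u_k)-\nabla_uh(x_k))\big).
\]
A weakly convergent subsequence converges in $W\times Z$. Along it, the right-hand side converges in $V$. The second claim follows from \eqref{eq:basic} and the closedness of $\partial J$ along sequences whose values converge to the value at the limit.
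\end{proof}

We also need the standard summation argument of \cite{AB,ABS}, in a finite form.

\begin{lemma}[Summation]\label{lem:sum}
Let $q\in(1,2]$, $\theta=1-1/q$, $E_0\ge\dots\ge E_N\ge0$ and $d_n\ge0$. Suppose that $d_n^2\le M(E_{n-1}-E_n)$ for $1\le n\le N$ and $E_n\le Md_n^q$ for $1\le n<N$. Then $\sum_{n=1}^Nd_n\le2d_1+M'(E_0^\theta-E_N^\theta)$, where $M'$ depends only on $M$ and $q$.
\end{lemma}
\begin{proof}
Let $1\le n<N$. If $E_n>0$, concavity gives $E_n^\theta-E_{n+1}^\theta\ge\theta E_n^{-1/q}(E_n-E_{n+1})\ge d_{n+1}^2/(M'd_n)$. Hence $2d_{n+1}\le d_n+M'(E_n^\theta-E_{n+1}^\theta)$. This also holds if $E_n=0$, since then $d_{n+1}=0$. Now sum over $n$.
\end{proof}

\subsection{Stationary points for almost all data}
\begin{assumption}[Structure and noise]\label{ass:2}\leavevmode
\begin{itemize}
\item[(B1)] $h(u,z)=H(Bu+\zeta,z)$, where $B:W\to\R^m$ is bounded and linear, $\zeta\in\R^m$, and $H$ is semialgebraic and $C^2$. The function $R$ is semialgebraic and continuous relative to its domain, which is closed.
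\item[(B2)] $F'(u)$ is injective on $V$ for every $u\in U$.
\item[(B3)] $\xi$ is a random element of $Y$ whose coordinates in some orthonormal basis $(\varphi_j)$ are independent and have Lebesgue densities. The offset $\zeta$ is independent of $\xi$ and has a Lebesgue density on a subspace $\mathcal E\subset\R^m$. The choice $\mathcal E=\{0\}$, $\zeta=0$ is allowed.
\end{itemize}
\end{assumption}
Every Gaussian measure on $Y$ with injective covariance is admissible for $\xi$, whatever its mean and however small the noise level.

\begin{definition}[Qualified point]
A point $\bar u\in U$ is \emph{qualified} if there is $M_Q$ such that, for all $u,u'\in U$ near $\bar u$,
\begin{equation}\label{eq:Q}
|v|\le M_Q\|B^*v+\nu-\nu'\|\qquad\text{for all }v\in\mathcal E^\perp,\ \nu\in N_U(u),\ \nu'\in N_U(u').
\end{equation}
\end{definition}
Every point is qualified if $\mathcal E=\R^m$, or if $U=V$ and $BV=\R^m$.

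Set $G(y,z)=H(y,z)+R(z)$. We track $z$ only through the triple
\[
\ell(y,z)=(y,\nabla_yH(y,z),G(y,z))\in\R^{2m+1}.
\]
Points of $\R^{2m+1}$ are written $\ell=(y,p,c)$, and indices or accents on $\ell$ carry over to its components. For a manifold $S\subset\R^{m+1}$ let
\[
\Lambda_S=\{(y,p,c):(y,c)\in S,\ \dot c=\ip p{\dot y}\text{ for all }(\dot y,\dot c)\in T_{(y,c)}S\}.
\]

\begin{lemma}[Geometry of the inner problem]\label{lem:geo}
Under (B1), there are finitely many disjoint manifolds $S\subset\R^{m+1}$ such that each $\Lambda_S$ is an analytic semialgebraic manifold of dimension $m$ and the following hold.
\begin{itemize}
\item[(i)] If $0\in\partial_zG(y,z)$, then $\ell(y,z)$ lies in some $\Lambda_S$.
\item[(ii)] Near each point of $\Lambda_S$, all $\ell,\ell'\in\Lambda_S$ satisfy $|c'-c-\ip p{y'-y}|\lesssim|y'-y|^2$, and hence $|\ip{p'-p}{y'-y}|\lesssim|y'-y|^2$.
\item[(iii)] For each $\varrho\in\mathbb N$ there is a semialgebraic set $\Lambda^0_{S,\varrho}$ of dimension less than $m$ with the following property. Each $\ell^*\in\Lambda_S\setminus\Lambda^0_{S,\varrho}$ has a neighborhood $O\subset\R^{2m+1}$ and an exponent $q_0\in(1,2]$ such that
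\begin{equation}\label{eq:geo}
|\ell-\hat\ell|\lesssim|w|,\qquad|c-\hat c-\ip{\hat p}{y-\hat y}|\lesssim|w|^{q_0}
\end{equation}
whenever $|z|\le\varrho$, $\ell=\ell(y,z)\in O$ and $w\in\partial_zG(y,z)$. Here $\hat\ell$ is the point of $\Lambda_S$ nearest to $\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

Given a $C^1$ submanifold $\Sigma\subset\R^{2m+1}$, consider for $(u,\ell)\in U\times\Sigma$ the system
\begin{equation}\label{eq:sys}
\nabla f_\xi(u)+\alpha u+\nu+B^*p=r,\qquad\nu\in N_U(u),\qquad Bu+\zeta-y=d .
\end{equation}
We call $(u,\ell)$ a \emph{solution on $\Sigma$} if \eqref{eq:sys} holds with residuals $r=0$ and $d=0$.

\begin{lemma}[Almost sure error bound]\label{lem:generic}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold and fix $\Sigma$. The following statements hold almost surely.
\begin{itemize}
\item[(i)] If $\Sigma=\Lambda_S$, only countably many $u$ occur in solutions.
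\item[(ii)] If $\dim\Sigma<m$, there is no solution with $u$ qualified.
\item[(iii)] If $\dim\Sigma=m$ and $(u^*,\ell^*)$ is a solution with $u^*$ qualified, then \eqref{eq:sys} implies
\[
\|u-u^*\|+|\ell-\ell^*|\lesssim\|r\|+|d|\qquad\text{for }(u,\ell)\in U\times\Sigma\text{ near }(u^*,\ell^*).
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step I: Reduction to finite-dimensional data.}
Fix $(\bar u,\bar\ell,\bar\xi)\in U\times\Sigma\times Y$, with $\bar u$ qualified in cases (ii) and (iii). By the Lindel\"of property, it suffices to treat solutions with $(u,\ell,\xi)$ in some bounded open neighborhood $\mathcal O$ of this point. In (i) we show that their $u$-components form a discrete set.

Failure of each claim is witnessed by a solution, possibly together with a sequence. The set of bad $(\xi,\zeta)$ is therefore the projection of a Borel subset of a Polish space, and so is universally measurable. Let $\Pi_n$ be the orthogonal projection onto $Y_n=\operatorname{span}\{\varphi_j:j\le n\}$. By Fubini's theorem, we may choose $n$, freeze $\xi-\Pi_n\xi$, and prove the claims for Lebesgue almost all $(\Pi_n\xi,\zeta)\in Y_n\times\mathcal E$.

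We use two classical facts \cite[Chapter~3]{EG}. A Lipschitz map from a subset of a normed space into $\R^l$ has a Lipschitz extension to the whole space. If $\Xi:\R^l\to\R^l$ is Lipschitz, then by Rademacher's theorem and the area formula almost every value is \emph{regular}: at each preimage $\sigma^*$, the derivative exists and is invertible. At such a preimage,
\begin{equation}\label{eq:sard}
|\sigma-\sigma^*|\lesssim|\Xi(\sigma)-\Xi(\sigma^*)|\qquad\text{for }\sigma\text{ near }\sigma^*.
\end{equation}

\emph{Step II: A difference identity.}
Let $A=F'(\bar u):V\to Y$. Take two tuples $(u,\ell,\xi,\zeta,\nu,r,d)$ and $(u',\ell',\dots)$ that satisfy \eqref{eq:sys} and whose first three entries lie in $\mathcal O$. Write $\delta u=u-u'$, and likewise for the other entries. By (A2), there is $M_0$ with
\[
|\ip{\nabla f_{\xi'}(u)-\nabla f_{\xi'}(u')}{\phi}|\le M_0\|\delta u\|_W\|\phi\|_W\qquad(\phi\in V).
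\]
In case (i), Lemma~\ref{lem:geo}(ii) lets us also assume that $|\ip{\delta p}{B\delta u}|\le M_0\|\delta u\|_W^2$ whenever $\delta y=B\delta u$.

There is $\mu>0$ such that, for all large $n$,
\[
2M_0\|\phi\|_W^2\le\frac\alpha2\|\phi\|^2+\mu\|\Pi_nA\phi\|^2\qquad(\phi\in V).
\]
Otherwise there are unit vectors $\phi_n$ violating this with $\mu=n$. A weak cluster point $\phi$ is nonzero by the compact embedding and satisfies $A\phi=0$, contrary to (B2).

Introduce the coordinate $\omega=\Pi_n(\xi+\mu Au)\in Y_n$, so that $\delta\xi=\delta\omega-\mu\Pi_nA\delta u$. Subtracting the two systems gives
\begin{equation}\label{eq:diff}
T+\delta\nu=A^*\delta\omega-B^*\delta p+\delta r+(F'(u)-A)^*\delta\xi,
\end{equation}
where $T=\alpha\delta u+\nabla f_{\xi'}(u)-\nabla f_{\xi'}(u')+\mu A^*\Pi_nA\delta u$. Since $N_U$ is monotone,
\begin{equation}\label{eq:T}
\ip{T+\delta\nu}{\delta u}\ge\frac\alpha2\|\delta u\|^2+M_0\|\delta u\|_W^2,\qquad\|T\|\le M_1\|\delta u\|,
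\end{equation}
with $M_1$ independent of $n$. Shrinking $\mathcal O$ makes $\|F'(u)-A\|$ as small as we wish and does not affect $M_0$, $M_1$ or $\mu$.

\emph{Step III: Proof of (i).}
Freeze $\zeta$ as well and consider solutions, so that $\delta r=0$ and $\delta y=B\delta u$. Testing \eqref{eq:diff} with $\delta u$ gives $\|\delta u\|\lesssim\|\delta\omega\|$ for small $\mathcal O$. Thus $u$ and $\Pi_n\xi$ are Lipschitz functions of $\omega$ on a subset of $Y_n$. Extend the second function to $\Xi:Y_n\to Y_n$. By \eqref{eq:sard}, almost all fibers of $\Xi$ are discrete. For fixed $\xi$, the coordinate $\omega$ is continuous in $u$ and determines $u$. This proves (i).

\emph{Step IV: Proof of (ii) and (iii).}
Let $0<\varepsilon\le1/(4M_Q)$. By (B2), $A^*$ has dense range. For large $n$ there is therefore a linear map $\Gamma:\mathcal E^\perp\to Y_n$ with $\|A^*\Gamma v-B^*v\|\le\varepsilon|v|$. It is injective, by \eqref{eq:Q} with $\nu=\nu'=0$. Decompose
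\[
\omega=\Gamma v+\tilde\omega,\qquad v\in\mathcal E^\perp,\qquad\tilde\omega\in\tilde Y=Y_n\cap(\Gamma\mathcal E^\perp)^\perp,
\]
and put $\mathfrak d=|\delta\ell|+\|\delta\tilde\omega\|+\|\delta r\|+|\delta d|$. Below, $M_\varepsilon$ denotes constants that may depend on $\varepsilon$. After shrinking $\mathcal O$ in dependence on $\Gamma$, equation \eqref{eq:diff} becomes
\[
T+\delta\nu-B^*\delta v=\mathfrak r,\qquad\|\mathfrak r\|\le M_\varepsilon\mathfrak d+2\varepsilon(|\delta v|+\|\delta u\|).
\]
Now \eqref{eq:Q} gives $|\delta v|\le M_Q(M_1\|\delta u\|+\|\mathfrak r\|)$. Hence $|\delta v|\le M_2\|\delta u\|+M_\varepsilon\mathfrak d$, with $M_2=2M_QM_1+1$. Since $\delta\zeta\perp\delta v$, we also have $\ip{\delta v}{B\delta u}=\ip{\delta v}{\delta y+\delta d}\le|\delta v|\,\mathfrak d$. Testing with $\delta u$ and using \eqref{eq:T}, we obtain
\[
\frac\alpha2\|\delta u\|^2\le M_\varepsilon\mathfrak d\,(\mathfrak d+\|\delta u\|)+2\varepsilon(M_2+1)\|\delta u\|^2 .
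\]
Fix $\varepsilon\le\alpha/(8M_2+8)$. Then $\|\delta u\|+|\delta v|\lesssim\mathfrak d$, and consequently
\begin{equation}\label{eq:lip}
\|\delta u\|+\|\delta\xi\|+|\delta\zeta|\lesssim\mathfrak d .
\end{equation}

Identify $\Sigma$ near $\bar\ell$ with an open subset of $\R^{\dim\Sigma}$ by a bi-Lipschitz chart, and set $\sigma=(\ell,\tilde\omega)$. By \eqref{eq:lip}, there is a globally defined Lipschitz map $\Xi$ into $Y_n\times\mathcal E$ such that all our tuples satisfy $(\Pi_n\xi,\zeta)=\Xi(\sigma,r,d)$. The variable $\sigma$ has dimension
\[
\dim\Sigma+\dim\tilde Y=\dim(Y_n\times\mathcal E)+\dim\Sigma-m .
\]
If $\dim\Sigma<m$, the image of $\Xi(\cdot,0,0)$ is a null set, which proves (ii). If $\dim\Sigma=m$, let $(\Pi_n\xi,\zeta)$ be a regular value of $\Xi(\cdot,0,0)$. A solution and a nearby tuple with the same data satisfy $\Xi(\sigma^*,0,0)=\Xi(\sigma,r,d)$. By \eqref{eq:sard},
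\[
|\sigma-\sigma^*|\lesssim|\Xi(\sigma,0,0)-\Xi(\sigma,r,d)|\lesssim\|r\|+|d| .
\]
Together with \eqref{eq:lip}, this proves (iii).
\end{proof}

\subsection{Global strong convergence and rates}
We can now prove the main theorem. Its exceptional set depends neither on the initial point nor on the tolerances or the inner solver.

\begin{theorem}[Global convergence for almost all data]\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Almost surely, every run has the following properties.
\begin{itemize}
\item[(i)] $u_k$ converges strongly in $V$ to some $u^*$, and every cluster point of $(x_k)$ is stationary.
\end{itemize}
If $u^*$ is qualified, there are also $Q\in(0,1)$ and $q_0\in(1,2]$ such that the following hold for large $k$.
\begin{itemize}
\item[(ii)] The run, including all inner steps, has finite length. It converges to a stationary point $x^*=(u^*,z^*)$, and
\[
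\|u_k-u^*\|\lesssim e_{k-1}^{1/2},\qquad\|x_k-x^*\|\le\sum_{j\ge k}(t_j+L_j)\lesssim e_{k-1}^{1-1/q_0}.
\]
\item[(iii)] $e_{k+1}\le Qe_k+\eta_k^{q_0}$. In particular, $J(x_k)$ and $x_k$ converge R-linearly if $\eta_k=O(\gamma^k)$ for some $\gamma\in(0,1)$.
\item[(iv)] Let \eqref{eq:KL} hold at $x^*$ with an exponent $q>1$. If $q\ge2$, then $J(x_k)$ converges Q-linearly and $x_k$ converges R-linearly. If $q<2$, then $e_k=O(k^{-q/(2-q)})$. Both statements hold for arbitrary tolerances.
\end{itemize}
\end{theorem}
\begin{proof}
Each $\Lambda^0_{S,\varrho}$ is a finite union of manifolds of dimension less than $m$. Fix $(\xi,\zeta)$ such that Lemma~\ref{lem:generic} holds for these countably many manifolds and for all $\Lambda_S$.

\emph{Step I: Convergence of $u_k$.}
By Lemma~\ref{lem:geo}(i), a stationary point $(u,z)$ gives a solution $(u,\ell(Bu+\zeta,z))$ on some $\Lambda_S$. By Lemmas~\ref{lem:compact} and~\ref{lem:generic}(i), the cluster set of $(u_k)$ is countable. It is also connected, because $(u_k)$ is relatively compact and $t_k\to0$. So it is a single point, and (i) follows.

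\emph{Step II: A bound for the objective gap.}
From now on, $u^*$ is qualified and $k$ is large. Let $\varrho\in\mathbb N$ bound all inner iterates. Put $y_k=Bu_k+\zeta$ and $\ell_k=\ell(y_k,z_{k+1})$.

All cluster points of $(\ell_k)$ have the same $y^*$. They also have the same $c^*$, since $J=J^*$ on the cluster set of the run. Hence they lie in a single $\Lambda_S$ and form solutions together with $u^*$. The vectors $p$ for which $(u^*,(y^*,p,c^*))$ is a solution on $\Lambda_S$ form a convex set, which is discrete by Lemma~\ref{lem:generic}(iii). Therefore $\ell_k$ converges to some $\ell^*$. By Lemma~\ref{lem:generic}(ii), $\ell^*\notin\Lambda^0_{S,\varrho}$. Take $O$ and $q_0$ from Lemma~\ref{lem:geo}(iii), with $O$ so small that Lemma~\ref{lem:geo}(ii) applies to all its nearest points. Set $\theta=1-1/q_0\le1/2$.

By \eqref{eq:geo}, $|\ell_k-\hat\ell_k|\lesssim s_k$. The bound on $r_u(x_{k+1})$ shows that $(u_{k+1},\hat\ell_k)$ satisfies \eqref{eq:sys} with $\|r\|+|d|\lesssim\epsilon_k:=t_k+s_k$. Lemma~\ref{lem:generic}(iii) gives
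\begin{equation}\label{eq:EB}
\|u_{k+1}-u^*\|+|\ell_k-\ell^*|\lesssim\epsilon_k\lesssim\sqrt{\Delta_k}.
\end{equation}
Let $f^\alpha=f_\xi+\frac\alpha2\|\cdot\|^2$. Testing \eqref{eq:sys} with $u_{k+1}-u^*$ and using $\ip\nu{u_{k+1}-u^*}\ge0$ yields
\[
f^\alpha(u_{k+1})-f^\alpha(u^*)\le-\ip{\hat p_k}{y_{k+1}-y^*}+O(\epsilon_k^2).
\]
Taylor's formula, \eqref{eq:geo} and Lemma~\ref{lem:geo}(ii) give, in this order,
\begin{align*}
G(y_{k+1},z_{k+1})-c_k&=\ip{\hat p_k}{y_{k+1}-y_k}+O(\epsilon_k^2),\\
c_k-\hat c_k&=\ip{\hat p_k}{y_k-\hat y_k}+O(s_k^{q_0}),\\
\hat c_k-c^*&=\ip{\hat p_k}{\hat y_k-y^*}+O(\epsilon_k^2).
\end{align*}
When we add these four relations, the linear terms cancel. Thus
\begin{equation}\label{eq:gap}
e_{k+1}\lesssim t_k^2+s_k^{q_0}.
\end{equation}
Since $s_k<\eta_k$, we get $e_{k+1}\le M(e_k-e_{k+1}+\eta_k^{q_0})$ for some $M$. This implies the recursion in (iii) with $Q=M/(1+M)$. We also get $e_{k+1}\lesssim\Delta_k^{q_0/2}$. Lemma~\ref{lem:sum} with $E_n=e_{k+n}$ and $d_n=\sqrt{\Delta_{k+n-1}}$ then gives
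\begin{equation}\label{eq:outer}
\sum_{j\ge k}\sqrt{\Delta_j}\lesssim e_k^\theta .
\end{equation}

\emph{Step III: The length of an inner loop.}
We claim that
\begin{equation}\label{eq:inner}
L_k\lesssim\sqrt{\Delta_{k-1}}+\sqrt{\Delta_k}+e_k^\theta-e_{k+1}^\theta .
\end{equation}
Write $N=n_k$, $s^n=s_k^n$ and $\ell^n=\ell(y_k,z_k^n)=(y_k,p^n,c^n)$. Then $\ell^N=\ell_k$ and $|\ell^0-\ell_{k-1}|\lesssim t_{k-1}$. By \eqref{eq:EB} and the smoothness of $H$,
\begin{equation}\label{eq:ends}
|\ell^0-\ell^*|+|\ell^N-\ell^*|\lesssim\sqrt{\Delta_{k-1}}+\sqrt{\Delta_k},\qquad|p^n-p^0|\lesssim\sum_{j=1}^ns^j,\qquad0\le c^0-c^n\le\Delta_k .
\end{equation}
Let $n\ge1$ and $\ell^n\in O$. Recall from \eqref{eq:basic} that $s^N\le s^n$. Apply \eqref{eq:geo} to $\ell^n$ and $\ell^N$, and Lemma~\ref{lem:geo}(ii) to their nearest points, which satisfy $|\hat y^n-\hat y^N|\lesssim s^n$. We obtain
\[
c^n-c^N=\ip{\hat p^n-\hat p^N}{y_k-\hat y^N}+O((s^n)^{q_0}).
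\]
As $|y_k-\hat y^N|\lesssim s^N$ and $|\hat p^n-\hat p^N|\le|p^n-p^N|+O(s^n)$, it follows that
\begin{equation}\label{eq:two}
c^n-c^N\lesssim(s^n)^{q_0}+s^N|p^n-p^N| .
\end{equation}
We split the loop where the second term first dominates. Let $\bar n$ be the first $n\ge1$ such that
\[
n=N,\qquad\text{or}\qquad\ell^n\notin O,\qquad\text{or}\qquad(s^n)^{q_0}<s^N|p^n-p^N|,
\]
and let $L'=\sum_{n=1}^{\bar n}s^n$. For $1\le n<\bar n$, \eqref{eq:two} gives $c^n-c^N\lesssim(s^n)^{q_0}$. Lemma~\ref{lem:sum} with $E_n=c^n-c^N$ shows that $L'\lesssim\Delta_k^\theta$. By \eqref{eq:ends}, $\ell^{\bar n}\in O$ for large $k$.

If $\bar n<N$, the third alternative therefore holds at $\bar n$. Then $s^N>0$, and \eqref{eq:two} gives
\[
s^N\sum_{n>\bar n}s^n\le\sum_{n>\bar n}(s^n)^2\lesssim c^{\bar n}-c^N\lesssim s^N|p^{\bar n}-p^N| .
\]
Dividing by $s^N$ and using \eqref{eq:ends}, we find $L_k\lesssim L'+\sqrt{\Delta_{k-1}}+\sqrt{\Delta_k}$. This is trivial if $\bar n=N$.

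It remains to bound $L'$ by a summable quantity. There are two cases.
\begin{itemize}
\item If $s_k^{q_0}\le t_k^2$, then \eqref{eq:gap} gives $e_k\lesssim\Delta_k$. Hence $L'\lesssim\Delta_k^\theta\lesssim e_k^{\theta-1}\Delta_k\lesssim e_k^\theta-e_{k+1}^\theta$, unless $e_k=0$, in which case $L'=0$.
\item If $s_k^{q_0}>t_k^2$, then \eqref{eq:gap} gives $e_{k+1}\lesssim(s^n)^{q_0}$ for all $n$. So Lemma~\ref{lem:sum} applies with $E_n=c^n-c^N+e_{k+1}\in[e_{k+1},e_k]$, and $L'\lesssim\sqrt{\Delta_k}+e_k^\theta-e_{k+1}^\theta$.
\end{itemize}
This proves \eqref{eq:inner}. Summing it and using \eqref{eq:outer} and \eqref{eq:EB} gives (ii), and with it the rest of (iii).

\emph{Step IV: Transfer of the partial KL exponent.}
By \eqref{eq:basic} and \eqref{eq:EB},
\[
J(x_{k+1})-J(u^*,z_{k+1})\le r_u(x_{k+1})\|u_{k+1}-u^*\|+O(\|u_{k+1}-u^*\|^2)\lesssim\Delta_k .
\]
Since $\nabla_zh$ is locally Lipschitz, the function $g=J(u^*,\cdot)$ thus satisfies
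\begin{equation}\label{eq:transfer}
e_{k+1}\le g(z_{k+1})-g(z^*)+O(\Delta_k),\qquad\dist(0,\partial g(z_{k+1}))\lesssim\sqrt{\Delta_k}.
\end{equation}
Now \eqref{eq:KL} gives $e_{k+1}\lesssim\Delta_k^{\min(q,2)/2}$. For $q\ge2$, this is Q-linear convergence, and (ii) gives the rate of $x_k$. For $q<2$, a nonincreasing null sequence with $e_{k+1}^{2/q}\lesssim e_k-e_{k+1}$ is $O(k^{-q/(2-q)})$; see the proof of \cite[Theorem~2]{AB}.
\end{proof}

\subsection{Local convergence for arbitrary data}
The next result does not use Assumption~\ref{ass:2}.

\begin{theorem}[Local convergence at the endpoint $q=2$]\label{thm:local}
Let Assumption~\ref{ass:1} hold, and let $x^*$ be a global minimizer at which $J|_{\dom J}$ is continuous. Suppose that, near $x^*$, $J(\cdot,z)$ is $\kappa$-strongly convex and $\nabla_zh(\cdot,z)$ is $M_h$-Lipschitz. Let \eqref{eq:KL} hold with $q=2$ and
\begin{equation}\label{eq:gain}
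2C_{KL}M_h^2<\kappa .
\end{equation}
Fix $\sigma_1,\sigma_2$ and tolerances with $\liminf_k\eta_k^{1/k}\ge1$. Then there is $Q\in(0,1)$ such that every run starting close enough to $x^*$ satisfies $J(x_{k+1})-J(x^*)\le Q(J(x_k)-J(x^*))$ for all $k$ and converges R-linearly to a global minimizer.
\end{theorem}
\begin{proof}
Let $x\in\dom J$ be near $x^*$ and put $t=\|u-u^*\|$. Strong convexity, \eqref{eq:KL} and Young's inequality with \eqref{eq:gain} give
\[
J(x)-J(x^*)\le r_u(x)t-\frac\kappa2t^2+C_{KL}(r_z(x)+M_ht)^2\lesssim r_u(x)^2+r_z(x)^2 .
\]
Put $E_k=J(x_k)-J(x^*)\ge\Delta_k$. By \eqref{eq:basic}, there are $Q<1$ and a ball about $x^*$ such that $E_{k+1}\le QE_k$ whenever $x_k$ and $x_{k+1}$ lie in it. Since $s_k^n\ge\eta_k$ for $n<n_k$, we also have
\[
\|x_{k+1}-x_k\|\le t_k+L_k\lesssim\sqrt{E_k}+E_k/\eta_k .
\]
If $x_0,\dots,x_k$ lie in the ball, then $\|x_{k+1}-x_0\|\lesssim\sum_j(Q^{j/2}\sqrt{E_0}+Q^jE_0/\eta_j)$. This series converges geometrically, and its sum tends to zero as $x_0\to x^*$. By induction, the run stays in the ball and converges R-linearly. Its limit is a minimizer by lower semicontinuity.
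\end{proof}

Conditions (C1)--(C3) imply these hypotheses. Indeed, (C2) and the convexity of $h(\cdot,z)$ assumed in \cite{DHS} give strong convexity. By continuity, (C3) gives \eqref{eq:KL} with $q=2$ and an arbitrarily small constant on a smaller neighborhood. The tolerances $\eta_k\asymp k^{-\gamma}$ used in the proof of \cite[Theorem~7]{DHS} are admissible.

\begin{remark}[Sharpness]
Take $V=Y=Z=\R$, $U=[-1,1]$, $F(u)=u$, $\alpha=1$, $\psi=0$, $h=(u-2z)^2$ and $R=z^4-2z^2$. For $\xi=0$ we have $J=2(u-z)^2+z^4$. At $x^*=0$, the hypotheses of Theorem~\ref{thm:local} hold with $\kappa=M_h=4$ and $C_{KL}=1/8$, except that \eqref{eq:gain} becomes an equality. Exact minimization in $z$ gives $z_{k+1}+z_{k+1}^3=u_k$, and the Levenberg--Marquardt step lands between $z_{k+1}$ and $u_k$. For $0<u_0<1$ we get $u_k\ge u_{k+1}\ge u_k-u_k^3$, so the convergence is not linear. Thus the constant in \eqref{eq:gain} is optimal, and the exceptional set in Theorem~\ref{thm:main}(iii) and (iv) can be nonempty.
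\end{remark}

\section{Consequences for dictionary regularized qMRI}
\begin{theorem}[Global convergence for \eqref{eq:P0}]\label{thm:mri}
In the setting of Section~\ref{sec:model}, let $\pi'$ be injective on $[a,b]^3$ and let $\xi$ be as in (B3). In each of the following cases, almost surely every run has the stated properties.
\begin{itemize}
\item[(i)] Let $\zeta_0=0$ and let the weights be fixed, as in \eqref{eq:intro}. Then $u_k$ converges strongly in $H^1$. If its limit is unsaturated, then $(u_k,D_k,C_k)$ converges to a stationary point, and it does so R-linearly if $\eta_k=O(\gamma^k)$ for some $\gamma\in(0,1)$.
\item[(ii)] Let $\zeta_0=0$ and let $(\beta_{ij})$ have a Lebesgue density and be independent of $\xi$. If $\lim u_k$ is unsaturated, then $(u_k,D_k,C_k)$ converges R-linearly to a stationary point, for arbitrary tolerances.
\item[(iii)] Let $(\zeta_0,(\beta_{ij}))$ have a Lebesgue density and be independent of $\xi$. Then $(u_k,D_k,C_k)$ converges R-linearly to a stationary point, for arbitrary tolerances and with no condition on the limit.
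\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:model} and Theorem~\ref{thm:main} with $B=\mathbb D$ and $\mathcal E=\{0\}$.

For (ii) and (iii), we treat the weight matrix $\beta$ as part of the offset. Let $|C|$ denote the entrywise absolute value. Put $Bu=(\mathbb Du,0)$ and $\zeta=(\zeta_0,\beta)$, and introduce a matrix variable $T$:
\[
H=\frac\lambda2\|Py_1-DC\|_F^2+\ip{y_2}T,\qquad R=\mathcal I_{O_K}(D)+\mathcal I_{\{T\ge|C|\}}(C,T).
\]
Assumptions~\ref{ass:1} and~\ref{ass:2} hold. If $v$ is a subgradient of the weighted $\ell^1$ norm at $C$, then $(v,-\beta)$ is normal to $\{T\ge|C|\}$ at $(C,|C|)$. So setting $T=|C|$ preserves $J$ and does not increase $r_z$. A run thus lifts to a run, with $s_k^n$ and $\eta_k$ multiplied by $\sqrt2$. The limit $u^*$ is qualified: in (ii) by Lemma~\ref{lem:model}(ii), and in (iii) because $\mathcal E^\perp=\{0\}$.

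By Theorem~\ref{thm:main}(ii), the run converges to a stationary point $(u^*,D^*,C^*)$, and it suffices to prove $e_{k+1}\lesssim\Delta_k$. The matrix $|C_{k+1}|$ is a component of $p_k$. Since $C_k\to C^*$, \eqref{eq:EB} gives, for large $k$,
\[
\|C_{k+1}-C^*\|_F=\big\||C_{k+1}|-|C^*|\big\|_F\lesssim\sqrt{\Delta_k}.
\]
Return to the original variables, in which \eqref{eq:transfer} holds with the same proof. Convexity of $g$ in $C$ gives
\begin{equation}\label{eq:Donly}
e_{k+1}\le g(D_{k+1},C^*)-g(D^*,C^*)+O(\Delta_k).
\end{equation}
Put $\mathsf M=D^{*\top}P(\mathbb Du^*+\zeta_0)C^{*\top}$, which is symmetric by stationarity. For $\mathsf Q\in O_K$ we have $g(D^*\mathsf Q,C^*)=\mathrm{const}-\lambda\ip{\mathsf Q}{\mathsf M}$. The gradient of this function on $O_K$ has norm $\frac\lambda2\|\mathsf Q^\top\mathsf M-\mathsf M\mathsf Q\|_F$. At $\mathsf Q=D^{*\top}D_{k+1}$ this norm is $O(\sqrt{\Delta_k})$, by \eqref{eq:transfer} and the bound on $C_{k+1}-C^*$.

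Near the identity, write $\mathsf Q=(I+\mathsf A)(I-\mathsf A)^{-1}$ with $\mathsf A$ skew. Then
\[
\mathsf Q^\top\mathsf M-\mathsf M\mathsf Q=-2(I+\mathsf A)^{-1}(\mathsf A\mathsf M+\mathsf M\mathsf A)(I-\mathsf A)^{-1}.
\]
In these coordinates, the critical set is the linear space $\mathcal N=\{\mathsf A:\mathsf A\mathsf M+\mathsf M\mathsf A=0\}$, on which the function is constant. Taylor's formula gives
\[
|g(D_{k+1},C^*)-g(D^*,C^*)|\lesssim\dist(\mathsf A,\mathcal N)^2\lesssim\|\mathsf A\mathsf M+\mathsf M\mathsf A\|_F^2\lesssim\Delta_k .
\]
This is the known KL inequality for linear functions on $O_K$, cf.\ \cite{WLS}. With \eqref{eq:Donly} it completes the proof.
\end{proof}

In (ii) and (iii), the tolerances $\eta_k\asymp k^{-\gamma}$ of \cite{DHS} give $s_k^1<\eta_k$ for large $k$. Accuracy $\varepsilon$ is then reached after $O(\log(1/\varepsilon))$ steps, inner steps included.

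\begin{remark}[Failure of (C3)]\label{rem:C3}
Let $C^*_{ij}\neq0$ at a stationary point of \eqref{eq:P0}, and change this entry by a small $t$. Then $g$ increases by $\lambda t^2/2$. The subdifferential of the nonsmooth part does not change, so $\dist(0,\partial g)=O(|t|)$. Hence \eqref{eq:KL} forces $q\le2$, and \cite[Theorem~7]{DHS} can apply to \eqref{eq:P0} only when $C^*=0$.
\end{remark}

\section{Conclusion and Outlook}
For almost all data, the parameter maps produced by the nested scheme converge strongly from every initial point. At qualified limits, the dictionary converges too, and the outer iteration inherits the KL rate of the inner problem. An exponent $q>2$ is not needed for linear convergence.

Some questions remain open. For the unperturbed problem \eqref{eq:intro} with a saturated limit, we obtain convergence of $u_k$, but neither a rate nor convergence of the dictionary. The rate in Theorem~\ref{thm:main}(iii) counts outer iterations, and we do not know whether equal weights give $q=2$ almost surely. Our constants depend on the data and on the run. Finally, (B2) excludes finitely many measurements of an infinite-dimensional parameter.

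\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:geo}}
We use cylindrical decomposition into analytic cells, semialgebraic choice and dimension theory \cite{BCR}, and the following two results.
\begin{itemize}
\item[(S1)] \emph{Chain rule.} Along a semialgebraic curve $(y,z,w)(\tau)$ with $w\in\partial_zG(y,z)$ and $(y,p,c)=\ell(y,z)$, we have $\dot c=\ip p{\dot y}+\ip w{\dot z}$ for all but finitely many $\tau$. Indeed, by the projection formula of \cite{BDLS}, $\dom R$ has a finite semialgebraic stratification such that $R$ is smooth on each stratum and its subgradients project to its gradient along the stratum. The curve lies piecewise in single strata.
\item[(S2)] \emph{Puiseux theorem with parameters} \cite{Paw}. Let $O_1\subset\R^m$ be open and nonempty, and let $\gamma$ be a bounded semialgebraic map on $O_1\times(0,1)$. There are a nonempty open set $O_2\subset O_1$, an integer $l\ge1$ and $\tau_0>0$ such that $\gamma(\vartheta,\tau^l)$ extends analytically from $O_2\times(0,\tau_0)$ to $O_2\times(-\tau_0,\tau_0)$.
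\end{itemize}
Step II below adapts the wing argument behind Verdier's regularity condition \cite{Verdier} and is close in spirit to Teissier's idealistic Bertini theorem \cite{Teissier}. Step III follows the usual curve selection proof of the \L{}ojasiewicz inequality.

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
\emph{Step I: Proof of (i) and (ii).}
Decompose $\{(y,G(y,z),z):0\in\partial_zG(y,z)\}$ cylindrically into analytic cells. Each cell projects submersively onto a cell $S\subset\R^{m+1}$, and any two such projections are equal or disjoint. At any point of a cell, every tangent vector of $S$ lifts to the velocity of an analytic semialgebraic curve in the cell. By (S1) with $w=0$ and continuity, it satisfies $\dot c=\ip p{\dot y}$. This proves (i).

It also shows that $S$ has no tangent vector $(0,\dot c)\ne0$. So $S$ is locally a graph over a submanifold of $\R^m$, and $\Lambda_S$ is an analytic affine bundle over $S$ with fibers of dimension $m-\dim S$. Since $(p,-1)$ is normal to $S$, Taylor's formula gives (ii).

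On $\Lambda_S$ we have $dc=p\,dy$, and hence $dp\wedge dy=0$. Each tangent space therefore projects injectively onto an $m$-dimensional isotropic subspace of the $(y,p)$-space $\R^{2m}$. Such a subspace equals its symplectic complement.

\emph{Step II: The first estimate in \eqref{eq:geo}.}
For $\varepsilon>0$, let $A_\varepsilon$ be the set of $\hat\ell\in\Lambda_S$ for which there is $(y,z,w)$ with $|z|\le\varrho$ and $w\in\partial_zG(y,z)$ such that $\ell=\ell(y,z)$ satisfies
\begin{equation}\label{eq:wing}
\ell-\hat\ell\perp T_{\hat\ell}\Lambda_S,\qquad0<|\ell-\hat\ell|<\varepsilon,\qquad|w|<\varepsilon|\ell-\hat\ell| .
\end{equation}
These sets increase with $\varepsilon$. Let $\Lambda^0_{S,\varrho}=\Lambda_S\cap\bigcap_\varepsilon\overline{A_\varepsilon}$. This set is semialgebraic, and the first estimate holds near every other point of $\Lambda_S$. We must show that its dimension is less than $m$.

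Otherwise it contains a nonempty open subset of $\Lambda_S$. Each $A_\varepsilon$ is dense in this subset and semialgebraic, so it has full measure there. The semialgebraic set $\bigcap_\varepsilon A_\varepsilon=\bigcap_nA_{1/n}$ then has full measure there too, and so contains an open set. Parametrize a bounded part of it by an analytic semialgebraic chart $\hat\ell(\vartheta)$. Choose $(y,z,w)$ as in \eqref{eq:wing}, semialgebraically in $(\vartheta,\varepsilon)$.

By (S2), after shrinking the chart and substituting $\varepsilon=\tau^l$, the map $(\ell,z,w)$ is analytic up to $\tau=0$. Thus, for some $j\ge1$ and some analytic $v=(v_y,v_p,v_c)\not\equiv0$,
\[
\ell=\hat\ell(\vartheta)+\tau^jv(\vartheta)+O(\tau^{j+1}),\qquad w=O(\tau^{j+1}),\qquad v\perp T_{\hat\ell}\Lambda_S .
\]
By (S1), the form $dc-p\,dy-w\,dz$ vanishes in the variables $(\vartheta,\tau)$. Its $d\tau$ component at order $\tau^{j-1}$ and its $d\vartheta$ components at order $\tau^j$ give
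\[
v_c=\ip{\hat p}{v_y},\qquad dv_c=\ip{\hat p}{dv_y}+\ip{v_p}{d\hat y}.
\]
Differentiating the first identity and comparing with the second yields $\ip{v_y}{d\hat p}=\ip{v_p}{d\hat y}$. By the end of Step I, $(v_y,v_p)$ is the projection of a tangent vector. Since $v_c=\ip{\hat p}{v_y}$, the vector $v$ is itself tangent. It is also normal, so $v\equiv0$, a contradiction.

\emph{Step III: The second estimate in \eqref{eq:geo}.}
Let $O$ be a small closed ball about $\ell^*$, near which the first estimate holds and $\ell\mapsto\hat\ell$ is analytic. By (B1), the set $\mathcal K$ of all $(\ell,z,w)$ with $\ell=\ell(y,z)\in O$, $|z|\le\varrho$, $w\in\partial_zG(y,z)$ and $|w|\le1$ is compact. Put $\Theta=c-\hat c-\ip{\hat p}{y-\hat y}$. As $\Theta$ is bounded on $O$, only small $w$ matter, and we may assume that $w$ vanishes somewhere on $\mathcal K$.

For $\varepsilon\in(0,1)$, choose semialgebraically a maximizer $\gamma(\varepsilon)$ of $|\Theta|$ on $\mathcal K\cap\{|w|\le\varepsilon\}$. By the first estimate, $\Theta(\gamma(\varepsilon))\to0$ as $\varepsilon\to0$. By (S2) without parameters, $|\dot\gamma(\varepsilon)|\lesssim\varepsilon^{1/l-1}$ for some integer $l\ge1$ and small $\varepsilon$. Using (S1), the identity $d\hat c=\hat p\,d\hat y$ and the first estimate, we obtain
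\[
\Big|\frac{d}{d\varepsilon}\Theta(\gamma(\varepsilon))\Big|=\big|\ip{p-\hat p}{\dot y}+\ip w{\dot z}-\ip{\dot{\hat p}}{y-\hat y}\big|\lesssim\varepsilon|\dot\gamma(\varepsilon)|\lesssim\varepsilon^{1/l}.
\]
Integration gives $|\Theta(\gamma(\varepsilon))|\lesssim\varepsilon^{1+1/l}$, which is the claim with $q_0=1+1/l$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} H.~Attouch and J.~Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009).
\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F.~Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013).
\bibitem{BMMS} G.~C.~Bento, B.~S.~Mordukhovich, T.~S.~Mota and A.~Soubeyran, Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization, arXiv:2601.22850 (2026).
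\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota, Clarke subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007).
\bibitem{CSV} M.~Colombo, L.~Spolaor and B.~Velichkov, On the asymptotic behavior of the solutions to parabolic variational inequalities, arXiv:1809.06075 (2018).
\bibitem{DHS} G.~Dong, M.~Hinterm\"uller and C.~Sirotenko, Dictionary learning based regularization in quantitative MRI: a nested alternating optimization framework, arXiv:2506.11977 (2025).
\bibitem{DIL} D.~Drusvyatskiy, A.~D.~Ioffe and A.~S.~Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016).
\bibitem{DL} D.~Drusvyatskiy and A.~S.~Lewis, Generic nondegeneracy in convex optimization, \emph{Proc. Amer. Math. Soc.} 139 (2011).
\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
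\bibitem{FGP} P.~Frankel, G.~Garrigos and J.~Peypouquet, Splitting methods with variable metric for Kurdyka--\L{}ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.} 165 (2015).
\bibitem{GSS1} E.~Gur, S.~Sabach and S.~Shtern, Convergent nested alternating minimization algorithms for nonconvex optimization problems, \emph{Math. Oper. Res.} 48 (2023).
\bibitem{GSS2} E.~Gur, S.~Sabach and S.~Shtern, Nested alternating minimization with FISTA for non-convex and non-smooth optimization problems, \emph{J. Optim. Theory Appl.} 199 (2023).
\bibitem{Mignot} F.~Mignot, Contr\^ole dans les in\'equations variationnelles elliptiques, \emph{J. Funct. Anal.} 22 (1976).
\bibitem{Paw} W.~Paw\l{}ucki, Le th\'eor\`eme de Puiseux pour une application sous-analytique, \emph{Bull. Polish Acad. Sci. Math.} 32 (1984).
\bibitem{Teissier} B.~Teissier, The hunting of invariants in the geometry of discriminants, in \emph{Real and Complex Singularities (Oslo, 1976)}, Sijthoff and Noordhoff, 1977.
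\bibitem{Verdier} J.-L.~Verdier, Stratifications de Whitney et th\'eor\`eme de Bertini--Sard, \emph{Invent. Math.} 36 (1976).
\bibitem{WLS} P.~Wang, H.~Liu and A.~M.-C.~So, Linear convergence of a proximal alternating minimization method with extrapolation for $\ell_1$-norm principal component analysis, \emph{SIAM J. Optim.} 33 (2023).
\end{thebibliography}
\end{document}
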